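# How Much Margin Does a Bayes Classifier Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaging bound of Langford, Seeger and Megiddo limits the gap between true error and empirical margin error by roughly $\sqrt{K/(\theta^2m)}$, for $m$ examples, margin $\theta$ and relative entropy $K$. For arbitrary voting weights this rate is optimal. We determine how far it can be improved for the Bayes classifier with a fixed label-noise parameter, an arbitrary prior and an arbitrary data distribution.

Suppose that $\theta$ is small and $\ln m\le K\le\theta^2m$. At failure probability $m^{-A}$, for any fixed $A\ge15$, the worst-case gap is $\sqrt{K/(\theta m)}$ up to logarithmic factors. For Lipschitz margin losses we also find the dependence on the confidence. Up to constants, the factor $\theta^{-2}$ becomes $\sqrt A/\theta$, provided that $15\le A\le\theta^{-2}$ and $KA^2/\theta^2\le m^{1-\epsilon}$ for a fixed $\epsilon>0$.

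## 1. Introduction

Bayesian classification predicts with a vote in which each hypothesis is weighted by its posterior probability. Langford, Seeger and Megiddo [1] justified this practice by refining the margin bound of Schapire, Freund, Bartlett and Lee [2]. Their complexity term is the relative entropy from posterior to prior, divided by the square of the margin.

Later work removed a logarithm [3] and showed that the square is necessary [4]. However, the lower bound chooses the voting weights adversarially after seeing the sample. Bayes' rule has no such freedom, so the lower bound leaves open how well the Bayes classifier generalizes.

In this paper we show that the Bayes classifier pays only the first power of the margin at inverse-polynomial failure probability, whenever the original bound is informative. We construct problems on which it does pay this much. We also show that the square returns at very high confidence.

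Both directions depend on *ties*. A vote can overfit more than its members when several very different hypotheses share the posterior weight. We show that $r$ ties can be arranged with probability $m^{-O(r)}$. Conversely, we show that a posterior with small relative entropy is unlikely to have substantial variance in many directions.

The paper is organized as follows:

1. Section 2 gives the setting and the earlier results.
2. Section 3 states the bounds, beginning with a special case, and proves them.
3. Section 4 gives an example and some consequences.
4. Section 5 lists what remains open.

## 2. The setting and earlier results

### 2.1 The setting

A *learning problem* consists of a distribution $D$ on $\mathcal X\times\{-1,1\}$ and a prior $P$ on hypotheses $h:\mathcal X\to\{-1,1\}$. The sample $S$ consists of $m\ge3$ independent draws from $D$. For $z=(x,y)$ we write $h(z)=yh(x)$. We make the usual measurability assumptions.

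For $\beta>0$ the posterior is

$$dQ_S(h)\propto\exp\Big(\beta\sum_{z\in S}h(z)\Big)\,dP(h).$$

This is Bayes' rule for the model in which each label is flipped with probability $1/(1+e^{2\beta})$. We do not assume that $D$ follows this model. The Bayes classifier is the $Q_S$-weighted vote, and its margin at $z$ is $f(z)=E_{h\sim Q_S}h(z)$.

### 2.2 Quantities used in the bounds

We write $\mathrm{KL}$ for relative entropy and put

$$K_S=\mathrm{KL}(Q_S\|P)+\ln m,\qquad \Delta_\theta=\Pr_D[f(z)\le0]-\Pr_S[f(z)\le\theta].$$

A *$\theta$-loss* is a $(1/\theta)$-Lipschitz function $\phi:\mathbb R\to[0,1]$. Its gap is $\Delta_\phi=E_D\phi(f)-E_S\phi(f)$. The ramp that falls from $1$ at $0$ to $0$ at $\theta$ is a $\theta$-loss with $\Delta_\theta\le\Delta_\phi$.

The letter $C$ denotes an absolute constant, and $c$ and $C_\beta$ denote positive constants depending only on $\beta$. Their values may change from line to line.

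### 2.3 Earlier results

**Theorem 1 (Averaging bound [1]).** *Fix $\theta\in(0,1]$. With probability at least $1-\delta$, the vote of every distribution $Q$ satisfies*

$$\Delta_\theta=O\left(\sqrt{\frac{\theta^{-2}\,\mathrm{KL}(Q\|P)\ln m+\ln m+\ln\delta^{-1}}{m}}\right).$$

Kakade, Sridharan and Tewari [3] removed the factor $\ln m$ from the first term. For finite classes, the lower bound of Grønlund, Kamma and Larsen [4] is matched by Larsen and Schalburg [5], and both have the factor $\theta^{-2}$. Koltchinskii and Panchenko [6] obtain better bounds for votes that are sparse or clustered. Our task is to prove that a Bayes posterior has structure of this general kind.

The closest work on the same classifier is by Freund, Mansour and Schapire [7]. They prove stability of the predictions whose log-odds exceed order $\beta\sqrt m+\beta^2m$, and abstain elsewhere. The factor-two bound and the C-bound [8] control the vote through moments of the margin rather than its empirical margin error. The results of [9, 10] on posteriors of this form chiefly concern a randomly drawn hypothesis. We know of no earlier improvement to the exponent of $\theta$ in Theorem 1 for Bayes posteriors with arbitrary priors.

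## 3. A tight averaging bound for Bayes classifiers

We begin with the form that is easiest to compare with Theorem 1.

**Theorem 2 (Special case).** *Fix $\beta>0$ and $\delta\in(0,1)$. For every learning problem, with probability at least $1-\delta$, for all $\theta\in(0,1]$,*

$$\Delta_\theta\le C_\beta\ln^2\frac m\delta\left[\sqrt{\frac{K_S}{\theta m}}+\frac1\theta\Big(\frac{K_S}m\Big)^{3/4}\right].$$

The first term dominates exactly when $K_S\le\theta^2m$. The next theorem shows that this term is necessary.

**Theorem 3 (Lower bounds).** *Fix $\beta>0$, put $\gamma=\tanh(\beta/2)$, and let $m$ be sufficiently large in terms of $\beta$. Let $K\ge4(1+\beta)$ and $0<\theta\le1/2$, and let $r$ be an integer with $1\le r\le\min\{\theta^{-2},m/2\}$. In each case below there is a finite learning problem on which, with probability greater than $m^{-15r}$, both $\mathrm{KL}(Q_S\|P)\le K$ and the stated inequality hold.*

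*(a) If $r=1$ and $\theta\le\gamma/2$, then $\Delta_\theta\ge c\min\{1,\sqrt{K/(\theta m)}\}$.*

*(b) If $\phi$ is the ramp from $1$ at $-\theta$ to $0$ at $\theta$, then $\Delta_\phi\ge c\min\{1,\sqrt{\sqrt r\,K/(\theta m)}\}$.*

*(c) If $m\le\sqrt r\,K/\theta$, then $\Delta_{c\theta}\ge c$.*

The general upper bound has the same factor $\sqrt r$.

**Theorem 4 (Upper bound).** *Fix $0<\beta\le m$, $\delta\in(0,1)$, $\theta\in(0,1]$, a $\theta$-loss $\phi$ and an integer $r\ge1$. For every learning problem, with probability at least $1-\delta$,*

$$\Delta_\phi\le C\sqrt{\frac{\sqrt r\,K_S/\theta+\ln\delta^{-1}}m}+\frac{C\ln m}\theta\sqrt{\frac{\tau K_S}m},$$

*where*

$$\tau=\Big(\frac{m^{10}}\delta\Big)^{1/r}\Big(r+\frac1\beta\Big)\sqrt{\frac{rK_S}m}.$$

Theorem 2 follows by taking $r=\lceil\ln(m/\delta)\rceil$ and a union bound over dyadic $\theta\ge1/(2m)$. It is trivial when $\theta<1/m$ or $m<\beta$. A different choice of $r$ gives a match without logarithms.

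**Corollary 5.** *Fix $\beta>0$ and $\epsilon\in(0,1)$, and let $m$ be sufficiently large. Suppose that $K\ge\ln m$, $15\le A\le\theta^{-2}$ and $KA^2/\theta^2\le m^{1-\epsilon}$. Let $R$ be the least number such that*

$$\Pr[\mathrm{KL}(Q_S\|P)\le K\text{ and }\Delta_\phi>R]\le m^{-A}$$

*for every learning problem and every $\theta$-loss. Then, with constants depending only on $\beta$ and $\epsilon$,*

$$R=\Theta\left(\sqrt{\frac{\sqrt A\,K}{\theta m}}\right).$$

*Proof.* For the lower bound use Theorem 3(b) with $r=\lfloor A/15\rfloor$. For the upper bound use Theorem 4 with $\delta=m^{-A}$ and $r=\lceil8A/\epsilon\rceil$. Then $\ln\delta^{-1}\le\sqrt A\,K/\theta$. When $K_S\le2K$ we also have $\tau\ln^2m/(\theta\sqrt r)=O(m^{-\epsilon/4}\ln^2m)$, so the second term is negligible. ∎

### 3.1 Proof of the lower bounds

In this subsection all labels are $+1$, $n=\lfloor m/2\rfloor$, and $m\ge\beta$. We first show how to make several separately trained posteriors share the weight in prescribed proportions. Sensitivity of exponential weights to near ties also underlies the lower bounds of Lecué and Mendelson [11] for regression.

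**Lemma 6 (Forcing ties).** *Let $D_0$ be a distribution on a finite set $\mathcal X_0$, and let $\mathcal E$ be a permutation-invariant event for $T\sim D_0^n$. Let $P_1,\dots,P_k$ be priors on $\{-1,1\}^{\mathcal X_0}$, with posteriors $Q_{j,T}$. One can add inputs, extend the hypotheses to them, and choose a distribution $D$ and an event $\mathcal E'$ with the following properties.*

1. *$D=(n/m)D_0$ on $\mathcal X_0$, and $\Pr(\mathcal E')\ge\Pr(\mathcal E)(m+1)^{-4k-2}$.*
2. *On $\mathcal E'$, the sample consists of some $T\in\mathcal E$ and of new inputs, each with empirical frequency equal to its probability.*
3. *For every probability vector $u$ there is a prior $P$ such that, on $\mathcal E'$,*
$$Q_S=\sum_j\rho_jQ_{j,T},\qquad\rho_j=\frac{u_je^{\varepsilon_j}}W,\qquad \mathrm{KL}(Q_S\|P)\le2\beta+1+\sum_j\rho_j\mathrm{KL}(Q_{j,T}\|P_j).$$

*Here $W$ normalizes the weights. The numbers $\varepsilon_j\in[0,1/m]$ do not depend on $u$, and $\varepsilon_j=0$ if $P_j$ is concentrated on a constant function.*

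*Proof.* The log-evidence $L_j(T)=\ln E_{P_j}\exp(\beta\sum_{x\in T}h(x))$ lies in $[-\beta n,\beta n]$. By the pigeonhole principle, $\mathcal E$ has a subevent of probability at least $\Pr(\mathcal E)(m^3+1)^{-k}$ on which each $L_j$ varies by at most $1/m$. Let $l_j$ be the minimum of $L_j$ there, and put $\varepsilon_j=L_j-l_j$. Write

$$l_j+\beta n=2\beta n_j+e_j,\qquad n_j\in\{0,\dots,n\},\quad0\le e_j<2\beta.$$

Add inputs $t=1,\dots,m-n$, each of probability $1/m$. Every hypothesis of component $j$ errs on $t$ exactly when $t\le n_j$. Merge the new inputs that no component distinguishes, which leaves at most $k+1$ of them.

A multinomial vector with $m$ trials, at most $k+2$ cells and integer mean equals its mean with probability at least $(m+1)^{-k-2}$ [12]. Let $\mathcal E'$ be the event that this happens for the cells given by $\mathcal X_0$ and the new inputs, and that $T$ lies in the subevent above.

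On $\mathcal E'$, the total log-evidence of component $j$ is $\varepsilon_j+e_j$ plus a common constant. Take $P=\sum_j\pi_jP_j$ with $\pi_j\propto u_je^{-e_j}$. The posterior weights are then as claimed, and $\rho_j/\pi_j\le e^{2\beta+1}$. The chain rule and data processing give the bound on relative entropy. ∎

**The construction.** We may round $r$ down to a power of two. Let $H$ be an $r\times r$ Hadamard matrix. For a weight $\rho\in(0,1]$ chosen below, put

$$d=\min\Big\{\Big\lfloor\frac K{4(1+\beta)\rho}\Big\rfloor,\Big\lfloor\frac nr\Big\rfloor\Big\}\ge1.$$

Let $D_0$ be uniform on $[d]\times[r]\times\{-1,1\}$. Component $j\in[r]$ consists of the hypotheses

$$h_{j,s}(a,i,\xi)=\xi\,s_aH_{ji},\qquad s\in\{-1,1\}^d.$$

Under $P_j$ the signs $s_a$ are independent, with probabilities proportional to $e^{\beta s_a/2}$. Give each of these components weight $u_j=\rho/r$. Add the constant functions $+1$ and $-1$ as two more components, each of weight $(1-\rho)/2$. These two cancel on $\mathcal X_0$, so the light components decide the vote.

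We always have $\mathrm{KL}(Q_{j,T}\|P_j)\le(1+\beta)d$. Lemma 6 therefore gives

$$\mathrm{KL}(Q_S\|P)\le2\beta+1+2\rho(1+\beta)d\le K.$$

Let $g_{ai}$ be the sum of $\xi$ over the points of $T$ in cell $(a,i)$, and let $G_{aj}=\sum_iH_{ji}g_{ai}$. Each of these variables is a sum of independent symmetric $\{0,\pm1\}$ variables. Its variance $v$ is at least one, so its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $E|G_{aj}|\ge\frac12\sqrt{n/d}$.

Let $\mathcal E$ be the event

$$\sum_{a,j}|G_{aj}|\ge\frac r4\sqrt{dn},\qquad\sum_{a,i}g_{ai}^4\le\frac{128n^2}{rd}.\tag{1}$$

The first inequality has probability at least $1/16$ by the Paley–Zygmund inequality. The second fails with probability at most $1/32$ by Markov's inequality. Hence $\Pr(\mathcal E')\ge(m+1)^{-14r}/32$, which exceeds any fixed multiple of $m^{-15r}$ for large $m$. We now work on $\mathcal E'$.

In component $j$, the posterior mean of $s_a$ is $t_{aj}=\tanh(\beta(G_{aj}+\frac12))$. Since $G_{aj}$ is an integer,

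$$|t_{aj}|\ge\gamma,\qquad G_{aj}t_{aj}\ge\gamma|G_{aj}|.$$

**Part (a).** Take $\rho=2\theta/\gamma$. On $\mathcal X_0$ the margin is $\rho_1\xi t_{a1}$, and on the new inputs it is $\pm\rho_1$ or $1$. Every margin thus has absolute value greater than $\theta$.

The new inputs contribute nothing to $\Delta_\theta$. On $\mathcal X_0$, the vote errs on half of the probability mass and on $(n-\sum_a|G_{a1}|)/2$ sample points. By (1), $\Delta_\theta\ge\sqrt{dn}/(8m)$, which proves (a).

**Part (b).** Take $B=(32/\gamma)^2$ and $\rho=\theta\sqrt r/B$. Then $rd\ge c\min\{\sqrt r\,K/\theta,m\}$. Put $v_{ai}=r^{-1/2}\sum_jH_{ji}t_{aj}$. On $\mathcal X_0$, both $f$ and $Wf$ are within $2\rho/m$ of $\theta\xi v_{ai}/B$. Orthogonality and (1) give

$$\sum v_{ai}^2\le rd,\qquad\sum g_{ai}v_{ai}\ge\frac\gamma4\sqrt{rdn}.$$

Let $\bar v$ be $v$ clipped to $[-B,B]$. Since $|v-\bar v|\le|v|^{3/2}/\sqrt B$, Hölder's inequality gives

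$$\sum|g_{ai}||v_{ai}-\bar v_{ai}|\le B^{-1/2}\Big(\sum g_{ai}^4\Big)^{1/4}\Big(\sum v_{ai}^2\Big)^{3/4}\le\frac\gamma8\sqrt{rdn}.$$

We have $\phi(\theta\xi v_{ai}/B)=\frac12-\xi\bar v_{ai}/(2B)$, and the new inputs again contribute nothing. For large $m$ it follows that

$$\Delta_\phi\ge\frac{\gamma\sqrt{rdn}}{16Bm}-\frac{2\sqrt r}{Bm}\ge c\sqrt{\frac{rd}m}.\tag{2}$$

This proves (b). The same estimate holds with $Wf$ in place of $f$.

**Part (c).** The right side of (2) is now at least a constant $c_0\in(0,1]$. Change the weights of the two constant functions to $(1-\rho\pm\kappa)/2$, with $\kappa$ uniform on $[-\theta,\theta]$. This leaves $D$, $\mathcal E'$, $W$ and the entropy bound unchanged. It shifts $Wf$ by $\kappa$ on $\mathcal X_0$ and by $-\kappa$ on the new inputs, except possibly one new input whose margin is $1$.

On $\mathcal X_0$, the average over $\kappa$ of the error indicator is $\phi(Wf)$, where $f$ is the unshifted margin. Each sample point has margin in $(0,c_0\theta/2]$ with probability at most $c_0/2$ over $\kappa$. Hence $E_\kappa\Delta_{c_0\theta/2}\ge c_0/2$ on $\mathcal E'$.

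The gap is at most one, so it is at least $c_0/4$ with probability at least $c_0/4$ over $\kappa$. By Fubini's theorem, some fixed $\kappa$ achieves this gap with probability at least $c_0\Pr(\mathcal E')/4>m^{-15r}$. ∎

### 3.2 Proof of the upper bound

We show that the posterior lies close to an $r$-dimensional affine space. We then approximate its vote with about $\sqrt r/\theta$ hypotheses.

#### Step 1: simultaneous ties are rare

Let $\mathcal K\subset[-1,1]^n$ be nonempty, compact and convex, with support function $F(w)=\max_{p\in\mathcal K}\langle w,p\rangle$. For $\sigma\in\{-1,1\}^n$ and $I\subset[n]$, consider all $w$ that equal $\sigma$ outside $I$ and have $w_I\in(-1,1)^I$. Let $\Omega_I(\sigma)\subset\mathbb R^I$ be the set of restrictions $p_I$ of their maximizers $p$.

The next lemma is an analogue, for random signs, of Chevet's Gaussian bound on intrinsic volumes [13]. It can also be viewed as a higher-order isolation lemma [14].

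**Lemma 7.** *Let $\sigma$ be uniform, and let $I$ be an independent uniform $k$-subset of $[n]$, where $k\le n/2$. If $k/n\le s\le1$ and $\Pr[F(\sigma)>sn]\le s^k$, then $E\operatorname{vol}\Omega_I(\sigma)\le(20s)^k$.*

*Proof.* We use two standard facts [15, Chapter 1]. For a smooth convex function, the volume of the gradient image of an open set is the integral of the Hessian determinant. The volume of the subgradient image of an open set is lower semicontinuous under locally uniform convergence of convex functions.

Replace $F(w)$ by $(1-\varepsilon)EF(Mw)$, where the random matrix $M$ has a smooth density supported sufficiently near the identity. This function is convex, homogeneous of degree one, and smooth away from zero. Its gradient lies in $[-1,1]^n$, and on the cube it is within $sn$ of the original. By the second fact it suffices to treat this function, which we again call $F$.

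Write $p=\nabla F$ and $J=\nabla^2F$. Homogeneity gives

$$\langle w,p\rangle=F(w),\qquad Jw=0.$$

Let $D_j=E\det J_{II}(w)$, where $I$ is a uniform $j$-set and $w$ is obtained from $\sigma$ by making the coordinates in $I$ uniform on $[-1,1]$. Put $D_0=1$.

For $|U|=j+1$, the columns of $\operatorname{adj}J_{UU}$ are divergence free in the variables $w_U$ (the Piola identity). Therefore

$$\operatorname{div}_U\big(\operatorname{adj}(J_{UU})p_U\big)=(j+1)\det J_{UU}.$$

With $I=U\setminus\{i\}$, component $i$ of this vector field is $p_i\det J_{II}-J_{iI}\operatorname{adj}(J_{II})p_I$. Integrate over $w_U$, using $\frac12\int_{-1}^1\psi'=E[\sigma_i\psi(\sigma_i)]$, and average over $U$. This gives

$$(n-j)D_{j+1}=E\sum_{i\notin I}w_i\big(p_i\det J_{II}-J_{iI}\operatorname{adj}(J_{II})p_I\big).$$

Since $Jw=0$, we have $\sum_{i\notin I}w_iJ_{iI}=-w_I^{\top}J_{II}$. The identity thus becomes

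$$(n-j)D_{j+1}=E\big[F(w)\det J_{II}(w)\big].\tag{3}$$

Given $\sigma$ and $I$, the mean of $\det J_{II}$ is at most one, because the gradient image lies in $[-1,1]^I$. Always $F(w)\le n$. Outside a set of $\sigma$ of probability at most $s^k$, we have $F(w)\le2sn+2j\le4sn$.

Hence $D_{j+1}\le8sD_j+2s^k$ for $j<k$, and induction gives $D_k\le(10s)^k$. The expected volume is $2^kD_k$. ∎

#### Step 2: the posterior covariance has small determinants

Let $S=(z_i)$ and $S'=(z_i')$ be independent samples. Fix $K\ge\ln m$. With $C$ sufficiently large, put

$$q=C\Big(r+\frac1\beta\Big)\sqrt{\frac{rK}m},\qquad\chi=\mathbf 1\{\mathrm{KL}(Q_S\|P)\le K\}.$$

**Lemma 8.** *For $0\le k\le\min\{r,m\}$,*

$$E\Big[\chi\det\operatorname{Cov}_{h\sim Q_S}\Big(\frac{h(z_i)-h(z_i')}2\Big)_{i\le k}\Big]\le Cm^9q^k.$$

*Proof.* The determinant is at most one, so assume $k\ge1$ and $q<1$. Then $K\le m$, $r\le m/2$ and $\beta\ge1/m$.

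Generate the samples from independent pairs $(z_i^+,z_i^-)$, with a uniform sign $\sigma_i$ selecting the member of pair $i$ that goes to $S$. Condition on the pairs. Then

$$\sum_{z\in S}h(z)=\sum_{i=1}^m\sigma_ia_i(h)+u(h),$$

where $a_i=\frac12(h(z_i^+)-h(z_i^-))$ and $u=\frac12\sum_i(h(z_i^+)+h(z_i^-))$.

To avoid degeneracy, extend $P$ to $\tilde P$ by two independent uniform variables $a_0,\omega\in\{\pm1/m\}$. Put $\tilde u=u+\omega$, add a uniform sign $\sigma_0$, and let $n=m+1$. Let $\mathcal K_{\kappa,t}$ be the closure of the convex set

$$\{E_Qa:\ \mathrm{KL}(Q\|\tilde P)\le\kappa,\ E_Q\tilde u=t\}\subset[-1,1]^n.$$

These sets do not depend on $\sigma$. By change of measure, the support function at $\sigma$ is at most $(\kappa+\ln E_{\tilde P}e^{\alpha\langle\sigma,a\rangle})/\alpha$ for every $\alpha>0$. Hoeffding's lemma and Markov's inequality show that it exceeds $\sqrt{2n(\kappa+r\ln n)}$ with probability at most $n^{-r}$. Thus, for $\kappa\le CK$, Lemma 7 applies to every nonempty $\mathcal K_{\kappa,t}$ with $s=C\sqrt{rK/m}$.

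Now fix $\sigma$ with $\chi=1$, and a $k$-set $I\not\ni0$ for which $\operatorname{Cov}_{Q_S}(a_I)$ is nonsingular. Consider the exponential family over $\tilde P$ with statistics

$$T=\Big(a_I,\ \sum_{i\notin I}\sigma_ia_i,\ \tilde u\Big).$$

Let its natural parameters $(\eta,b,\lambda)$ range over the box

$$\sigma_i\eta_i\in(\beta-\varepsilon,\beta)\ \ (i\in I),\qquad b,\lambda\in(\beta,\beta+1/m),\qquad\varepsilon=\min\{\beta,1/r\}.$$

At the corner $(\beta\sigma_I,\beta,\beta)$, the measure is the product of $Q_S$ with the laws of two bits, each of variance at least $1/(3m^2)$. Across the box the exponent changes by at most $5$, so the density changes by a factor at most $e^{10}$. Every $Q$ in the box therefore satisfies

$$\mathrm{KL}(Q\|\tilde P)\le CK,\qquad\det\operatorname{Cov}_Q(T)\ge C^{-k}m^{-4}\det\operatorname{Cov}_{Q_S}(a_I).\tag{4}$$

The first estimate uses $E_Q(\ln dQ/d\tilde P)_+\le\mathrm{KL}(Q\|\tilde P)+1$ at the corner. The second uses the independent bits to bound the Schur complement of $\operatorname{Cov}(a_I)$ there.

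Map the box by

$$(\eta,b,\lambda)\mapsto\big(E_Qa_I,\ \mathrm{KL}(Q\|\tilde P),\ E_Q\tilde u\big).$$

The usual mean map is injective, with Jacobian $\det\operatorname{Cov}_Q(T)$. Relative entropy is a convex function of the means, and its derivative in the middle mean is $b>0$. Our map is therefore also injective, with Jacobian $b\det\operatorname{Cov}_Q(T)$.

Let $w_I=\eta/b\in(-1,1)^I$, and let $w=\sigma$ outside $I$. By the Gibbs variational principle, $Q$ maximizes $\langle w,Ea\rangle$ among measures with the same mean of $\tilde u$ and no larger relative entropy. Hence the slice of the image at $(\kappa,t)$ lies in the set $\Omega_I^{\kappa,t}(\sigma)$ associated with $\mathcal K_{\kappa,t}$. Comparing volumes and using (4),

$$\beta\varepsilon^kC^{-k}m^{-6}\,\chi\det\operatorname{Cov}_{Q_S}(a_I)\le\int_0^{CK}\!\!\int_{-n}^n\operatorname{vol}\Omega^{\kappa,t}_I(\sigma)\,dt\,d\kappa.$$

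This also holds when $\chi=0$ or the covariance is singular. Average over $\sigma$ and $I$. Conditioning on $0\notin I$ costs at most a factor of two, so Lemma 7 bounds the mean of the right side by $CKm(20s)^k$. The lemma follows by exchangeability, since $K/\beta\le m^2$. ∎

#### Step 3: the posterior is nearly low dimensional

Regard hypotheses as vectors on the $2m$ points of $S$ and $S'$, with the root-mean-square norm. Call $Q$ *$(r,\tau)$-flat* if some subspace $V$ of dimension at most $r$ satisfies

$$E_Q\operatorname{dist}(h-E_Qh,V)^2\le\tau.$$

**Lemma 9.** *With probability at least $1-\delta$, either $\chi=0$ or $Q_S$ is $(r,C(m^9/\delta)^{1/r}q)$-flat.*

*Proof.* Assume $q<1$, since otherwise the claim is trivial. Define $(Lg)(i,j)=\frac12(g(z_i)-g(z_j'))$, and give $[m]^2$ the uniform measure. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $Lh$ under $Q_S$.

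As in volume sampling [16], the average covariance determinant at $r$ independent uniform pairs $(i,j)$ is

$$Z=\sum_{i_1,\dots,i_r\text{ distinct}}\lambda_{i_1}\cdots\lambda_{i_r}\ \ge\ \Big(\sum_{i\ge r}\lambda_i\Big)^r.$$

Call a pair repeated if its first or its second index has occurred in the same position earlier. Given the past, this has probability at most $2r/m\le q$. Deleting the repeated pairs cannot decrease the determinant, because all variances are at most one. By exchangeability, Lemma 8 applies to the pairs that remain. Thus

$$E[\chi Z]\le Cm^9\sum_{l=0}^r\binom rl\Big(\frac{2r}m\Big)^lq^{r-l}\le Cm^9(2q)^r.$$

Markov's inequality gives the required bound on $\sum_{i\ge r}\lambda_i$.

The kernel of $L$ consists of the constants, and $\operatorname{dist}(g,\text{constants})^2\le2\|Lg\|^2$. We may therefore take $V$ to be the preimage under $L$ of the span of the first $r-1$ eigenvectors. ∎

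#### Step 4: flat posteriors need few voters

We replace the independent sampling of [1, 2] by balanced sampling. The rounding is in the style of Bárány and Grinberg [17], and repeated halving is a standard device (see [18]).

**Lemma 10.** *Fix the $2m$ points, $K\ge\ln m$, $r\le m$ and $\tau\le1$. Let $\mathcal F$ be the set of means of $(r,\tau)$-flat distributions $Q$ with $\mathrm{KL}(Q\|P)\le K$. For $m^{-2}\le\varepsilon\le1$, its covering numbers satisfy*

$$\ln\mathcal N(\mathcal F,\varepsilon)\le CK\Big(\frac{\sqrt r}\varepsilon+\frac\tau{\varepsilon^2}\Big).$$

*Proof.* Fix such a $Q$, with mean $\mu$ and subspace $V$. We first claim that any vectors $d_1,\dots,d_l$ of norm at most two admit signs with

$$\Big\|\sum_j\pm d_j\Big\|^2\le10r+2\sum_j\operatorname{dist}(d_j,V)^2.\tag{5}$$

Put $e_j^2=\operatorname{dist}(d_j,V)^2+1/l$. Among the minimizers on $[-1,1]^l$ of

$$\Phi(x)=\Big\|\sum_jx_jd_j\Big\|^2+2\sum_j(1-x_j^2)e_j^2,$$

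choose one with the smallest number $k$ of coordinates in $(-1,1)$.

Suppose that $k>2r$. The vectors $v$ supported on these coordinates with $\sum v_jd_j\perp V$ form a space of dimension at least $k/2$. On this space, the form $\|\sum v_jd_j\|^2$ has trace at most $k$ relative to $\sum v_j^2e_j^2$. So some nonzero $v$ in it satisfies $\|\sum v_jd_j\|^2\le2\sum v_j^2e_j^2$.

Along this direction $\Phi$ is concave and has an interior minimum, so it is constant. Moving until another coordinate reaches $\pm1$ contradicts the choice of $k$. Hence $k\le2r$. Independent unbiased rounding of these coordinates adds at most $8r$ to the expected squared norm. Together with $\Phi(x)\le\Phi(0)$, this proves (5).

Draw $M$ hypotheses independently from $Q$, and halve the list repeatedly until $N$ remain, where $N\le M$ are powers of two. To halve a list of length $2l$, pair its elements and apply (5) to their differences. Multiply all the signs by one fair random sign, and keep the indicated member of each pair.

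Each element survives a round with conditional probability $1/2$, so the successive averages form a martingale. By (5), the increment from length $2l$ to length $l$ has mean square at most $(10r+8l\tau)/(4l^2)$. The final average $g$ therefore satisfies

$$E\|g-\mu\|^2\le\frac1M+\frac{4r}{N^2}+\frac{4\tau}N.$$

We can choose $N=O(\sqrt r/\varepsilon+\tau/\varepsilon^2)$ and $M\le m^C$, independently of $Q$, so that $\|g-\mu\|\le\varepsilon/2$ with probability at least $1/2$.

The final list is a subsequence of an independent sample, so its law $\nu$ satisfies $\nu\le M^NQ^N$. Every original element survives with conditional probability $N/M$. Consequently

$$\mathrm{KL}(\nu\|P^N)\le N\ln M+N\,\mathrm{KL}(Q\|P)\le CNK.$$

By data processing, $P^N(\|g-\mu\|\le\varepsilon/2)\ge e^{-CNK}$. These events are disjoint for means that are more than $\varepsilon$ apart, which bounds the packing number and hence the covering number. ∎

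#### Step 5: completing the proof

We may assume $\theta\ge1/m$ and $r\le m$, since otherwise Theorem 4 is trivial. Fix $K\ge\ln m$ and $\delta'\in(0,1)$.

Given $S$, Chebyshev's inequality shows that $E_{S'}\phi(f)\ge E_D\phi(f)-m^{-1/2}$ with probability at least $3/4$. It therefore suffices to bound $E_{S'}\phi(f)-E_S\phi(f)$ on the event $\chi=1$.

By Lemma 9, except with probability $\delta'$, the vector $f$ then belongs to the class $\mathcal F$ of Lemma 10 with parameter $\tau'=\min\{1,C(m^9/\delta')^{1/r}q\}$. This class depends on the pairs $(z_i^+,z_i^-)$ but not on $\sigma$.

Apply Dudley's entropy bound and the bounded differences inequality [19] to $\sigma$. With probability at least $1-\delta'$,

$$\sup_{g\in\mathcal F}\big(E_{S'}\phi(g)-E_S\phi(g)\big)\le\frac C{\sqrt m}\Big(1+\int_{m^{-1/2}}^1\sqrt{\ln\mathcal N(\mathcal F,\theta x)}\,dx+\sqrt{\ln(1/\delta')}\Big).$$

By Lemma 10, the integral is at most

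$$C\sqrt{\sqrt r\,K/\theta}+C\theta^{-1}\sqrt{\tau'K}\ln m.$$

Take $\delta'=\delta/(Cm)$ and a union bound over the values $K=2^j\ln m\le2m$, for $j\ge0$. If $K_S\le m$, one of them lies in $[K_S,2K_S]$. If $K_S>m$, the theorem is trivial. ∎

## 4. Implications

### 4.1 Example

Fix $\beta$, and consider relative entropy at most $m^{1/3}$ and margin $\theta=m^{-1/3}$. Theorem 1 gives no information, even with its logarithm removed. At $\delta=m^{-15}$, Theorem 2 bounds the gap by $m^{-1/6}$ times a power of $\ln m$. Theorem 3(a) gives a problem on which the gap is at least $cm^{-1/6}$ with probability greater than $\delta$.

### 4.2 Bayes classification at high confidence

In Theorem 1, the confidence term is added to the complexity term. No improvement to the exponent of $\theta$ can keep this form.

To see this, take $\theta=m^{-1/4}$, $r=\lfloor\sqrt m\rfloor$ and $K=2\sqrt m$ in Theorem 3(c). At margin $c\theta$, the gap is constant with probability $\exp(-O(\sqrt m\ln m))$. For $a<2$, a bound of order

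$$\sqrt{\frac{\theta^{-a}K_S+\ln\delta^{-1}}m}\cdot(\ln m)^{O(1)}$$

would tend to zero at this confidence. Thus the exponent in [1] is optimal among bounds of its form, even for exact Bayes posteriors.

### 4.3 Gibbs averaging

Gibbs averaging, as in the experiments of [1], weights hypotheses exponentially in their training error at a temperature $T$. This is the case $\beta=1/(2mT)$. For $\beta\le1$ and inverse-polynomial $\delta$, Theorem 4 multiplies the rate $\sqrt{K_S/(\theta^2m)}$ by

$$\sqrt\theta+\Big(\frac{K_S}{\beta^2m}\Big)^{1/4},$$

up to logarithms.

Footnote 7 of [1] attributes the cost of its approximation to the factorized sampling of voters. Lemma 10 shows what is gained by giving up that factorization, and Lemma 9 shows that Bayes' rule supplies the structure needed to do so.

## 5. Conclusion and Future Work

For a Bayes classifier with a fixed noise parameter, the margin exponent in the averaging bound can be halved at inverse-polynomial failure probability, throughout the range where that bound is informative. It cannot be reduced further at failure probability $m^{-15}$. Several questions remain.

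1. What is the exact rate when $K/\theta<m<K/\theta^2$? Up to logarithms, our upper bound becomes informative at $m=K/\theta^{4/3}$, while the lower bound requires only $m=K/\theta$.
2. Corollary 5 determines the dependence on $A$ for Lipschitz losses. Is it the same for $\Delta_\theta$ when the gap is small?
3. Our constructions depend on $m$ and use a misspecified likelihood. How much better is the worst case when the noise model is correct?
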